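# Three concordance signs per observation determine a copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derumigny and Fermanian estimate conditional Kendall's tau from a dataset of pairs, in which each pair of observations is reduced to one label: concordant or discordant. We ask what else these labels reveal. If each observation enters one pair, they identify only Kendall's tau. We prove that three pairs per observation identify every copula with full support, among all copulas, up to transposition and passage to the survival copula. This holds even if the pairs form a tree, and no density is required. Two pairs per observation are not enough. We then find exactly which bandwidths and subsampling rates allow consistent estimation of the whole conditional copula, up to these symmetries, from the dataset of pairs.

## 1. Introduction

Kendall's tau summarizes a copula by one number, and very different copulas can share that number (see Nelsen [2]). With covariates, the same holds for conditional Kendall's tau and the conditional copula (Gijbels et al. [3]). One would therefore expect data that have been reduced in order to estimate Kendall's tau to say little about the rest of the dependence.

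Derumigny and Fermanian [1] proposed such a reduction. Given an i.i.d. sample $(\mathbf X_i,\mathbf Z_i)\in\mathbb R^2\times\mathbb R^p$, they keep the pairs $(i,j)$ whose covariates are close. Each such pair receives the label

$$W_{(i,j)}=w(\mathbf X_i,\mathbf X_j),\qquad w(x,y):=\operatorname{sgn}(x_1-y_1)\operatorname{sgn}(x_2-y_2),$$

and a classifier is trained on the resulting *dataset of pairs*. Two labels that share an observation are dependent. In [1], this is treated as a nuisance, and its effect is measured against a design made of disjoint pairs.

Here we ask how much information this dependence carries. Does the joint law of the labels determine the copula, and how many pairs must share each observation for this to happen? The answer is yes, up to four obvious symmetries, and the number is three. To our knowledge, the question has not been considered before.

Several results apply when all pairs are available. The laws of the rank patterns of all sizes determine a copula (Hoppen et al. [4]; see [5, 6] for statistical uses), but ranks contain more than labels. The discordant pairs form a permutation graph. Limits of such graphs were described by Diaconis et al. [7], and their degrees by Bhattacharya and Mukherjee [8]. The closest uniqueness result comes from the work of Gallai [9]: a permutation graph that is prime for modular decomposition arises from at most four permutations (see [10, Proposition 4.6]). It uses the label of every pair. For the independence copula, the labels among four observations suffice, since the characterizing statistic of Crudele et al. [11] is a function of them.

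Much less can be expected on trees. For general graphs and kernels, tree statistics determine only the fractional isomorphism class [12, 13]. Trees of bounded degree are strictly weaker still (Grohe et al. [14, Theorem 3]). We show that neither loss occurs for the concordance kernel of a copula with full support. We borrow two devices from this literature: describing a point by its rooted tree statistics, as in [13], and the isometry between the spans of such statistics, as in [14, Theorem 13].

Section 2 states the identification results. Section 3 applies them to conditional copulas. The theorems are proved in the appendices.

## 2. Concordance signs along a graph

### 2.1. Notation

We identify a copula $C$ with its probability measure $\mu$ on $Q:=[0,1]^2$. It has *full support* if every nonempty open subset of $Q$ has positive mass.

A finite graph $F$ on $\{1,\dots,k\}$ specifies which observations are compared. Set

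$$\tau_F(\mu):=\int\prod_{\{i,j\}\in E(F)}w(x_i,x_j)\,\mu(dx_1)\cdots\mu(dx_k).$$

For i.i.d. observations with continuous margins and copula $\mu$, the labels are $\pm1$-valued. Knowing their joint law on $F$ is therefore equivalent to knowing $\tau_{F'}(\mu)$ for all subgraphs $F'$ of $F$.

**Example 1.** A single edge gives Kendall's tau, so disjoint pairs identify nothing else. Spearman's rho is the expected majority of the three labels of a triangle, that is, $(3\tau_{\rm edge}-\tau_{\rm triangle})/2$.

Let $\mathcal G$ be the group of the four maps that send $(u,v)$ to

$$(u,v),\qquad (v,u),\qquad (1-u,1-v),\qquad (1-v,1-u).$$

Since $w(gx,gy)=w(x,y)$ for $g\in\mathcal G$, no set of labels can distinguish $\mu$ from its image $g\mu$.

### 2.2. Three comparisons are enough

A tree is *subcubic* if all its degrees are at most three.

**Theorem 2.** *Let $\mu$ be a copula with full support and let $\mu'$ be any copula. If $\tau_F(\mu)=\tau_F(\mu')$ for every subcubic tree $F$, then $\mu'=g\mu$ for some $g\in\mathcal G$.*

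Thus nondegenerate Gaussian, Student and Frank copulas are identified exactly, without any parametric assumption. Gumbel copulas, and Clayton copulas with positive parameter, are identified up to their survival copulas. For every copula with full support, Blomqvist's beta and Gini's measure are identified, and so is the unordered pair of tail dependence coefficients when they exist.

The proof has three ideas.

1. The integral operator with kernel $w$ is injective, so vertices of degree three can imitate vertices of any degree.
2. Tree statistics successively locate the corners, the boundary and the diagonals of $Q$, and then every point up to $\mathcal G$.
3. The element of $\mathcal G$ cannot vary from point to point, because agreement on a segment spreads to the whole square.

**Remark 3.** Some condition on the support is needed. Take an ordinal sum of three independence copulas on intervals of distinct lengths, and exchange the first two blocks. No $\tau_F$ changes, but the two copulas are not related by $\mathcal G$.

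### 2.3. Two comparisons are not enough

Let $U$ be uniform on $[0,1]$ and let $\Theta_\pm$ be independent of $U$. With probability $1/2$, set $\Theta_\pm=\pm1/3$. Otherwise, draw $\Theta_\pm$ from the density $1+\frac12\sin(6\pi t)$ on $[0,1]$. Denote by $\mu_\pm$ the law of $(U,\,U+\Theta_\pm \bmod 1)$.

**Theorem 4.** *The copulas $\mu_+$ and $\mu_-$ have full support and are not related by $\mathcal G$. Nevertheless, $\tau_F(\mu_+)=\tau_F(\mu_-)$ for every graph $F$ of maximum degree at most two.*

## 3. The dataset of pairs and the conditional copula

Fix $\mathbf z\in\mathbb R^p$, and let $C_{\mathbf z}$ be the copula of $\mathbf X$ given $\mathbf Z=\mathbf z$.

*Regularity assumption R.* The vector $\mathbf Z$ has a bounded density, which is bounded away from zero near $\mathbf z$. The conditional laws of $\mathbf X$ given $\mathbf Z=\mathbf z'$ have continuous margins, and they are weakly continuous in $\mathbf z'$ at $\mathbf z$.

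Let $h_n\to0$ and $\pi_n\in(0,1]$. A pair is *retained* if $\|\mathbf Z_i-\mathbf Z_j\|_\infty\le h_n$ and an independent coin with success probability $\pi_n$ succeeds. The case $\pi_n=1$ is Algorithm 1 of [1] with a kernel that is positive exactly on $[-1,1]^p$. Smaller values of $\pi_n$ describe a subsample of the pairs.

We observe the covariates, the indices of the retained pairs, and their labels. The number of pairs per observation is of order

$$d_n:=n\,h_n^p\,\pi_n .$$

Enumerate the subcubic trees with at least one edge as $F_1,F_2,\dots$, and set $r_n:=h_n+1/\log n$.

> **Algorithm 1: estimation of $C_{\mathbf z}$ from the labels.**
>
> 1. Form the graph of retained pairs among the observations with $\|\mathbf Z_i-\mathbf z\|_\infty\le r_n$.
> 2. Let $L_n$ be the largest $L$ for which this graph contains $L$ copies of each of $F_1,\dots,F_L$, all vertex-disjoint and not necessarily induced. Select such copies without looking at the labels.
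> 3. For $j\le L_n$, multiply the labels within each copy of $F_j$, and let $\hat\tau_j$ be the average of these products.
> 4. Output a copula $\hat C_n$ that minimizes $\sum_{j\le L_n}2^{-j}|\hat\tau_j-\tau_{F_j}(C)|$ over all copulas $C$, up to an error $1/n$.

Call an estimator *consistent* if $\min_{g\in\mathcal G}\|\hat C_n-gC_{\mathbf z}\|_\infty\to0$ in probability.

**Theorem 5.** *Assume R, and consider the condition*

$$\liminf_{n\to\infty}\frac{\log d_n}{\log n}\ge0. \tag{1}$$

*(i) If (1) holds, Algorithm 1 is consistent whenever $C_{\mathbf z}$ has full support.*

*(ii) If (1) fails, there are two copulas with smooth densities between $1/2$ and $3/2$ such that no estimator is consistent under both. This holds even if $\mathbf X$ has uniform margins and is independent of $\mathbf Z$.*

For instance, take $\pi_n=1$ and $h_n=n^{-\gamma}$ with $\gamma>0$. The conditional copula can be recovered if and only if $\gamma\le1/p$, which includes the rule-of-thumb bandwidth used in [1]. By comparison, the consistency theorem of [1] for Kendall's tau requires only $\gamma<2/p$.

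Without covariates, we obtain two designs with the same number of labels and different identifying power.

**Corollary 6.** *Consider i.i.d. observations with continuous margins. From the $n-1$ labels $W_{(i,\lfloor i/2\rfloor)}$, $2\le i\le n$, one can construct an estimator that is consistent for every copula with full support. From the $n-1$ labels $W_{(i,i-1)}$, one cannot.*

Indeed, the first design is a binary tree. Any subcubic tree, rooted at a leaf, embeds in it arbitrarily many times disjointly as $n$ grows. Hence $L_n\to\infty$, and the proof of Theorem 5(i) applies. The second design is a path, so Theorem 4 applies.

## 4. Conclusion

The mean of the labels gives Kendall's tau, and their dependence gives the rest of the copula. The table summarizes the situation under full support.

| Pairs per observation | What the labels can identify |
|---|---|
| 1 | Kendall's tau only |
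| 2 | More, such as Spearman's rho, but not always the copula |
| 3 | The copula up to $\mathcal G$ |
| Unlimited | The copula up to $\mathcal G$ |

Algorithm 1 serves to establish consistency; we claim neither a rate of convergence nor computational efficiency. The copulas of Theorem 4 have a singular component, and we do not know whether there are such examples with smooth positive densities.

## Appendix A. Proof of Theorem 2

Throughout, $\mu$ has full support, and primes denote the objects built from $\mu'$. Horizontal and vertical lines are null for every copula. We write $\Phi_*\lambda$ for the image of a measure $\lambda$ under a map $\Phi$. If $\Phi$ is continuous on a compact space and $\lambda\ge0$, then $\operatorname{supp}\Phi_*\lambda=\Phi(\operatorname{supp}\lambda)$.

### A.1. Rooted tree statistics

For $f\in L^1(\mu)$, set $Tf(x):=\int w(x,y)f(y)\,\mu(dy)$. This function is continuous on $Q$, and $\|Tf\|_\infty\le\|f\|_1$. The operator $T$ is self-adjoint on $L^2(\mu)$.

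The increment of $Tf$ over a rectangle $R$, meaning the alternating sum of its values at the four corners, equals $4\int_Rf\,d\mu$. If $Tf=0$ almost everywhere, then $Tf=0$ everywhere by full support, and so $f=0$. Thus $T$ is injective on $L^2(\mu)$.

Let $\mathcal B$ be the countable set of words generated from a symbol $o$ by the pairing $a,b\mapsto(a,b)$. Define

$$f_o:=1,\qquad f_{(a,b)}:=T(f_af_b),\qquad \kappa:=(f_a)_{a\in\mathcal B}.$$

The map $\kappa:Q\to[-1,1]^{\mathcal B}$ is continuous. For $g\in\mathcal G$, the map built from $g\mu$ is $\kappa\circ g$. One coordinate of $\kappa$ gives the probability of being discordant with $(u,v)$:

$$D(u,v):=\tfrac12\big(1-f_{(o,o)}(u,v)\big)=u+v-2C(u,v).$$

Let $\mathcal V$ be the linear span of the $f_a$, and $\mathcal H$ its closure in $L^2(\mu)$.

**Lemma A.1.** *$\mathcal H$ is the space of square-integrable functions of $\kappa$.*

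*Proof.* Since $T\mathcal H\subset\mathcal H$ and $T$ is self-adjoint, $T$ commutes with the orthogonal projection $\Pi$ onto $\mathcal H$. Hence

$$T(I-\Pi)(f_af_b)=(I-\Pi)f_{(a,b)}=0.$$

By injectivity, $f_af_b\in\mathcal H$. As $f_a$ is bounded, $f_a\mathcal H\subset\mathcal H$. So $\mathcal H$ contains all polynomials in $\kappa$, and the Stone–Weierstrass theorem concludes. ∎

Each integral $\int f_af_bf_c\,d\mu$ equals $\tau_F(\mu)$ for a subcubic tree $F$ that depends only on $a,b,c$. Under the hypothesis of Theorem 2, there is therefore a linear isometry $\mathcal U:\mathcal H\to L^2(\mu')$ with $\mathcal Uf_a=f_a'$. It satisfies

$$\int f\varphi\psi\,d\mu=\int \mathcal Uf\;\mathcal U\varphi\;\mathcal U\psi\,d\mu' \tag{A.1}$$

for $f,\varphi,\psi\in\mathcal V$. By continuity, (A.1) extends first to $f\in\mathcal V$ and $\varphi,\psi\in\mathcal H$. It then extends to all $f,\varphi,\psi\in\mathcal H$ such that $\varphi$ and $\mathcal U\varphi$ are bounded.

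For $x\in Q$, define the signed measure $\nu_x:=\kappa_*(w(x,\cdot)\mu)$. For $\varepsilon=\pm1$,

$$\tfrac12(\kappa_*\mu+\varepsilon\nu_x)=\kappa_*\big(\mu|_{\{w(x,\cdot)=\varepsilon\}}\big). \tag{A.2}$$

Say that a copula $\mu'$ *matches* $\mu$ if $\kappa_*\mu=\kappa'_*\mu'$ and, for all $x,x'\in Q$,

$$\kappa(x)=\kappa'(x')\ \Longrightarrow\ \nu_x=\nu'_{x'}.$$

In that case, every $g\mu'$ with $g\in\mathcal G$ also matches $\mu$.

**Lemma A.2.** *If $\mathcal U(f_a\psi)=f_a'\,\mathcal U\psi$ for all $a\in\mathcal B$ and $\psi\in\mathcal H$, then $\mu'$ matches $\mu$. In particular, $\mu$ matches itself.*

*Proof.* By induction, $\mathcal U(P\circ\kappa)=P\circ\kappa'$ for every polynomial $P$. Taking inner products with $1$ gives $\kappa_*\mu=\kappa'_*\mu'$.

Suppose $\kappa(x)=\kappa'(x')$. Since $Tf_a=f_{(a,o)}$, we have $T\psi(x)=T'\mathcal U\psi(x')$ for $\psi\in\mathcal V$. Both sides are $L^2$-continuous in $\psi$, so the equality holds for $\psi=P\circ\kappa$. This says that $\int P\,d\nu_x=\int P\,d\nu'_{x'}$. ∎

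### A.2. Locating a point

Let $N_\pm(x)$ be the closure of $\{y\in Q:w(x,y)=\pm1\}$, and let $O:=\{(0,0),(1,1)\}$. For $x=(u,v)$ in the interior of $Q$,

$$N_-(x)=[0,u]\times[v,1]\ \cup\ [u,1]\times[0,v].$$

Also $N_-(t,0)=[0,t]\times[0,1]$ for $t>0$. By symmetry, $N_-(x)$ is empty exactly when $x\in O$, and

$$N_-(x)\cap O\neq\emptyset\iff x\in\partial Q\setminus O. \tag{A.3}$$

On $\partial Q$, we have $D(u,v)=|u-v|$ for every copula. The boundary points with $D=t$ form the $\mathcal G$-orbit of $(t,0)$.

**Lemma A.3.** *If $\kappa(x)=\kappa(y)$, then $y\in\mathcal Gx$.*

*Proof.* Call a set *saturated* if it is a union of fibres of $\kappa$. The support of the measure (A.2) is $\kappa(N_\varepsilon(x))$. Since $\mu$ matches itself, this set depends only on $\kappa(x)$. We use this fact repeatedly.

First, $O$ is saturated, and then so is $\partial Q$ by (A.3). As $D$ is a function of $\kappa$, the lemma holds for boundary points.

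Next, let $\delta(u,v):=\min(u,v,1-u,1-v)$. For interior $x$, the minimum of $D$ on $N_-(x)\cap\partial Q$ equals $\delta(x)$. So $\delta$ is a function of $\kappa$.

The diagonal $\{u=v\}$ is the set of $x$ such that $\delta\le\delta(x)$ on $N_-(x)$. Indeed, this property is immediate on the diagonal. Any other point is, up to $\mathcal G$, of the form $(u,s)$ with $s<u\le1-s$, and $N_-(u,s)$ contains $(s+\eta,s+\eta)$ for small $\eta>0$. Thus the diagonal is saturated. The same argument with $N_+$ shows that the antidiagonal is saturated.

For interior $x$, let $\alpha(x)$ be the maximum of $\delta$ over the diagonal points of $N_-(x)$. Let $\beta(x)$ be its maximum over the antidiagonal points of $N_+(x)$. Then $\delta,\alpha,\beta$ are $\mathcal G$-invariant functions of $\kappa$. Every interior orbit meets the triangle $0<v\le u\le1-v$, where

$$\delta=v,\qquad\alpha=\min(u,\tfrac12),\qquad\beta=\min(1-u,\tfrac12).$$

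On this triangle $(u,v)=(\frac12+\alpha-\beta,\ \delta)$, so $\kappa$ determines the orbit. ∎

### A.3. From a segment to the whole square

We will use two elementary facts. An orbit of $\mathcal G$ meets a horizontal or vertical line at most once, unless the line passes through the centre of $Q$. A point fixed by some $g\ne\mathrm{id}$ lies on one of the two diagonals.

**Lemma A.4.** *Suppose that $\mu'$ matches $\mu$, and that $\kappa=\kappa'$ on $J\times\{v_0\}$, where $J$ is a nondegenerate interval and $v_0\ne1/2$. Then $\mu'=\mu$.*

*Proof.* We may take $J$ compact with $1/2\notin J$. On the strip $\Sigma:=J\times[0,1]$, define

$$\Phi(y):=(y_1,\kappa(y)),\qquad\Phi'(y):=(y_1,\kappa'(y)),\qquad s(y):=\operatorname{sgn}(v_0-y_2).$$

By Lemma A.3, $\Phi$ is injective. For $u_1<u_2$ in $J$,

$$\nu_{(u_2,v_0)}-\nu_{(u_1,v_0)}=2\kappa_*\big(\mathbf 1\{u_1<y_1<u_2\}\,s\mu\big),$$

and likewise with primes. Matching therefore gives $\Phi_*(s\mu|_\Sigma)=\Phi'_*(s\mu'|_\Sigma)$.

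The total variation measure of the left side is $\Phi_*(\mu|_\Sigma)$, by injectivity. That of the right side is at most $\Phi'_*(\mu'|_\Sigma)$. These two positive measures both have mass $|J|$, so they are equal.

Let $\Sigma':=\operatorname{supp}(\mu'|_\Sigma)$. It follows that $\theta:=\Phi^{-1}\circ\Phi'$ maps $\Sigma'$ continuously onto $\Sigma$. This map preserves the first coordinate, sends $\mu'|_\Sigma$ to $\mu|_\Sigma$, and satisfies $\kappa\circ\theta=\kappa'$. We show that it is the identity.

Fix $u\in J$. Write $\theta(u,v)=(u,\vartheta(v))$, where $\vartheta$ maps the compact set $A:=\{v:(u,v)\in\Sigma'\}$ onto $[0,1]$. We claim that every $r\in[0,1]\setminus\{u,1-u,\frac12\}$ has an interval neighbourhood $I$ in $[0,1]$ such that

$$\|\nu_{(u,v_2)}-\nu_{(u,v_1)}\|=2(v_2-v_1)\qquad\text{for }v_1<v_2\text{ in }I, \tag{A.4}$$

where $\|\cdot\|$ is the total variation norm.

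The measure in (A.4) is the image under $\kappa$ of $2\operatorname{sgn}(u-y_1)\mathbf 1\{v_1<y_2<v_2\}\mu$. It thus suffices that $[0,u)\times I$ and $(u,1]\times I$ have disjoint images under $\kappa$. Suppose this fails for arbitrarily small $I$. By Lemma A.3 and compactness, there are $g\ne\mathrm{id}$ and $y\in Q$ with

$$y_2=(gy)_2=r,\qquad y_1\le u\le(gy)_1.$$

Since $r\neq1/2$, we get $gy=y=(u,r)$. Hence $r\in\{u,1-u\}$, a contradiction. This proves (A.4).

On the other hand, uniform margins give $\|\nu'_{(u,v_2)}-\nu'_{(u,v_1)}\|\le2|v_2-v_1|$ for all $v_1,v_2$. Since $\nu_{(u,\vartheta(v))}=\nu'_{(u,v)}$, the map $\vartheta$ is 1-Lipschitz on $\vartheta^{-1}(I)$. Partitioning $[0,1]\setminus\{u,1-u,\frac12\}$ into countably many intervals that satisfy (A.4), we obtain

$$\operatorname{Leb}(\vartheta(E))\le\operatorname{Leb}(E)\qquad\text{for every compact }E\subset A.$$

Taking $E=A$ gives $A=[0,1]$. Taking intervals then shows that $\vartheta$ is 1-Lipschitz. Being onto, it is either $v\mapsto v$ or $v\mapsto1-v$. But $\Phi(u,v_0)=\Phi'(u,v_0)$, so $\vartheta(v_0)=v_0\ne1/2$, and $\vartheta$ is the identity.

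We have proved that $\kappa=\kappa'$ and $\mu=\mu'$ on $\Sigma$. Now $\Sigma$ contains a full vertical segment $\{u_0\}\times[0,1]$ with $u_0\ne1/2$. The same argument with the coordinates exchanged gives $\mu=\mu'$ on every closed horizontal strip that avoids the centre. Hence $\mu=\mu'$. ∎

**Lemma A.5.** *If $\mu'$ matches $\mu$, then $\mu'\in\mathcal G\mu$.*

*Proof.* Let $S':=\operatorname{supp}\mu'$, so that $\kappa'(S')=\kappa(Q)$. Since $D(1,0)=1$, the function $D'$ takes the value $1$ on $S'$.

We first check that $D'$ vanishes only on $O$. As $D'(u,v)\ge|u-v|$, any other zero has the form $(s,s)$ with $0<s<1$. Then $\mu'$ would be carried by $[0,s]^2\cup[s,1]^2$. This would give $D'\le\max(s,1-s)<1$ on $S'$, a contradiction.

For $0<t<1$, choose $x'$ with $\kappa'(x')=\kappa(t,0)$. The measure (A.2) for $x=(t,0)$ and $\varepsilon=-1$ has $\kappa(0,0)$ in its support. By matching, $\kappa(0,0)\in\kappa'(N_-(x'))$. So $N_-(x')$ contains a zero of $D'$, and (A.3) gives $x'\in\partial Q$. Since $D'(x')=t$, the point $x'$ lies in the orbit of $(t,0)$.

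The four closed sets $\{t:\kappa(t,0)=\kappa'(g(t,0))\}$, $g\in\mathcal G$, therefore cover $(0,1)$. One of them contains a nondegenerate interval. For this $g$, Lemma A.4 with $v_0=0$ gives $g\mu'=\mu$. ∎

### A.4. Subcubic trees imply matching

It remains to verify the hypothesis of Lemma A.2. The argument of Lemma A.1 does not apply to $\mu'$, which is not yet known to have full support. Define

$$\mathcal G_0:=\{g\in\mathcal G:g\mu=\mu\},\qquad\bar w_x:=\frac1{|\mathcal G_0|}\sum_{g\in\mathcal G_0}w(gx,\cdot).$$

Below, *invariant* means $\mathcal G_0$-invariant. The functions $\kappa$ and $\bar w_x$ are invariant.

**Lemma A.6.** *$\mathcal H$ is the space of invariant elements of $L^2(\mu)$.*

*Proof.* For $g\notin\mathcal G_0$, Lemma A.4 applied to $g\mu$ shows that the closed set $\{\kappa=\kappa\circ g\}$ has empty interior. By Lemma A.3, there is thus a dense open invariant set $R$ such that the fibre of $\kappa$ through any $y\in R$ is $\mathcal G_0y$.

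Let $x,\tilde x$ be interior points with $\kappa(x)=\kappa(\tilde x)$. Every compact invariant set $E\subset R$ is saturated, so

$$\int_E\bar w_x\,d\mu=\nu_x(\kappa(E))=\nu_{\tilde x}(\kappa(E))=\int_E\bar w_{\tilde x}\,d\mu .$$

The difference $\bar w_x-\bar w_{\tilde x}$ is invariant, and locally constant off finitely many horizontal and vertical lines. Taking for $E$ the orbit of a small closed disc in $R$, we see that it vanishes off these lines. The increment of $w(z,\cdot)$ over a rectangle whose sides avoid the coordinates of $z$ is $4$ if the rectangle contains $z$, and $0$ otherwise. Small rectangles around $x$ then give $x\in\mathcal G_0\tilde x$.

Hence every compact invariant subset of the interior of $Q$ is saturated. By Lemma A.1, its indicator belongs to $\mathcal H$. These indicators span a dense subspace of the invariant functions. ∎

**Lemma A.7.** *Under the hypothesis of Theorem 2, $\mathcal U(f_a\psi)=f_a'\,\mathcal U\psi$ for all $a\in\mathcal B$ and $\psi\in\mathcal H$.*

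*Proof.* Let $\mathcal P$ be the convex cone of those $\varphi\in\mathcal H$ for which $\mathcal U\varphi$ is bounded and nonnegative. Equalities of sets and functions are understood almost everywhere.

*Step 1: some elements of $\mathcal P$.* For $f\in\mathcal V$, bilinearity gives $\mathcal UT(f^2)=T'((\mathcal Uf)^2)$. Hence $|\mathcal UT(f^2)|\le\|f\|_2^2$, and this bound extends to $f\in\mathcal H$ by density.

Fix $x\in Q$. By Lemma A.6, we may take for $f$ the $L^2$-normalized indicator of the $\mathcal G_0$-orbit of a ball around $x$. As the radius tends to zero, $T(f^2)\to\bar w_x$ boundedly and almost everywhere. Therefore $|\mathcal U\bar w_x|\le1$. Since $\mathcal U1=1$, every set $B=\{w(x,\cdot)=\varepsilon\}$ with $\varepsilon=\pm1$ satisfies

$$\sum_{g\in\mathcal G_0}\mathbf 1_{gB}\in\mathcal P,\qquad\sum_{g\in\mathcal G}\mathbf 1_{gB}\in\mathcal P. \tag{A.5}$$

The second statement follows from the first by summing over cosets.

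*Step 2: good sets.* Call an invariant Borel set $A$ *good* if $\mathbf 1_A\in\mathcal P$. In that case, by (A.1), the first three moments of $Y:=\mathcal U\mathbf 1_A$ all equal $\mu(A)$. So $\int Y(Y-1)^2\,d\mu'=0$, and $Y$ is an indicator. For $\psi\in\mathcal H$, expanding $\|Y\,\mathcal U\psi-\mathcal U(\mathbf 1_A\psi)\|_2^2$ with (A.1) gives zero. Thus

$$\mathcal U(\mathbf 1_A\psi)=\mathcal U\mathbf 1_A\cdot\mathcal U\psi. \tag{A.6}$$

The good sets are therefore closed under complements, intersections and increasing unions, so they form a $\sigma$-algebra. Equation (A.6) also yields the following rule.

> $(*)$ If $A$ is good, $\varphi\in\mathcal P$, and $\varphi$ takes only the values $0$ and $c>0$ on $A$, then $A\cap\{\varphi=c\}$ is good.

*Step 3: all invariant Borel sets are good.* Let $\delta\le\delta^*$ be the two smallest of $u,v,1-u,1-v$. For $0<t<1/2$, set

$$A_\pm:=\{\pm(u-\tfrac12)(v-\tfrac12)>0\},\qquad M_t:=\{\delta<t<\delta^*\},\qquad K_t:=\{\delta^*<t\},\qquad B_t:=\{u<t\}.$$

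We apply (A.5) and $(*)$ four times.

- Take for $x$ the centre of $Q$. This shows that $A_+$ and $A_-$ are good.
- Take $x=(t,t)$ and $\varepsilon=-1$. The second sum in (A.5) equals $2\cdot\mathbf 1_{M_t}$ on $A_+$. The same holds on $A_-$ with $x=(t,1-t)$ and $\varepsilon=1$. So $M_t$ is good.
- Take $x=(t,0)$ and $\varepsilon=-1$, so that $B=B_t$. The second sum equals $2\cdot\mathbf 1_{K_t}$ off $M_t$. So $K_t$ is good.
- Let $A$ be one of $M_t$, $K_t\cap A_+$ and $K_t\cap A_-$. The four sets $A\cap gB_t$ are pairwise equal or disjoint, and $\mathcal G_0$ permutes them. The first sum in (A.5), with $B=gB_t$, therefore takes a single nonzero value on $A$. So $\mathcal G_0(A\cap gB_t)$ is good.

Restrict attention to rational $t$ and to points with irrational coordinates, which have full measure. The sets $A_\pm,M_t,K_t$ determine $\delta$, $\delta^*$ and the sign of $(u-\frac12)(v-\frac12)$. Hence they separate the $\mathcal G$-orbits.

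Moreover, each point $y$ is the only point of $\mathcal Gy$ in some set $A\cap gB_t$. Take $A=M_t$ if $\delta(y)<\delta^*(y)$, and $A=K_t\cap A_\pm$ otherwise. The corresponding good set $\mathcal G_0(A\cap gB_t)$ meets $\mathcal Gy$ exactly in $\mathcal G_0y$.

Thus countably many good sets separate the $\mathcal G_0$-orbits. By Blackwell's theorem [15, Section 14], a countable family of Borel sets in a standard Borel space generates every Borel set that is a union of its atoms. So every invariant Borel set is good.

Finally, (A.6) with $\psi=f_a$ gives $\mathcal U(f_a\mathbf 1_A)=f'_a\,\mathcal U\mathbf 1_A$ for all invariant Borel sets $A$. The lemma follows by linearity and density. ∎

Lemmas A.7, A.2 and A.5 together prove Theorem 2. ∎

## Appendix B. Proof of Theorem 4

Write $\mu_\pm=(m+\lambda_\pm)/2$. Here $m$ has density $1+\frac12\sin(6\pi(v-u))$, and $\lambda_\pm$ is uniform on $\{v-u=\pm1/3\bmod1\}$. All three measures have uniform margins, and $m$ has full support.

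The elements of $\mathcal G$ either preserve the law of $\Theta_+$ or replace it by that of $-\Theta_+$, modulo $1$. In the first case the atom differs from that of $\Theta_-$. In the second case the density does. So $\mu_-\notin\mathcal G\mu_+$.

Since $\tau_F$ is multiplicative over connected components, it suffices to treat cycles and paths. Extend $w$ to $\mathbb R^2\times\mathbb R^2$ by

$$w(x,y):=\operatorname{sgn}\sin\pi(x_1-y_1)\cdot\operatorname{sgn}\sin\pi(x_2-y_2),$$

which agrees with the earlier definition on $[0,1)^2$. This kernel is symmetric and translation invariant. It changes sign when one coordinate of one argument is shifted by $1$. Hence a cyclic product

$$w(x_1,x_2)\,w(x_2,x_3)\cdots w(x_k,x_1)$$

is well defined for points of the torus $\mathbb R^2/\mathbb Z^2$. Since $w(0,\cdot)=1$ on $(0,1)^2$, the product along a path is also a cyclic product, with one extra point fixed at $0$.

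Expand $\mu_\pm^{\otimes k}$, so that each integration variable has law $m$ or $\lambda_\pm$. The term without $\lambda_\pm$ does not depend on the sign. In any other term, integrate out the variables with law $m$. What remains is a cyclic product of kernels

$$w_r(x,y):=\int w(x,z_1)\,w(z_1,z_2)\cdots w(z_r,y)\,dm^{\otimes r},\qquad w_0:=w,$$

evaluated at points of the group $\Lambda:=\{(u,v)\in\mathbb R^2:v-u\in\frac13\mathbb Z\}$.

On the torus, $m$ is invariant under translations by $\Lambda$. So $w_r(x+\ell,y+\ell)=w_r(x,y)$ for $\ell\in\Lambda$. For $x,y\in\Lambda$, translate by $\ell=x+y$ and use the symmetry of $w_r$:

$$w_r(-x,-y)=w_r(y,x)=w_r(x,y).$$

The map $x\mapsto-x$ fixes $0$ and exchanges $\lambda_+$ and $\lambda_-$ on the torus. Each term therefore has the same value for both signs. ∎

## Appendix C. Proof of Theorem 5

*Proof of (i).* We first show that $L_n\to\infty$ in probability. Fix $L$, and split the sample into $L^2$ blocks of nearly equal sizes. It suffices to show that, with probability tending to one, a given block contains a copy of a given tree $F$ inside the window. Let $k$ be the number of vertices of $F$.

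The window contains a number of order $(r_n/h_n)^p$ of disjoint cubes of side $h_n$. Under R, each has probability of order $h_n^p$. Let $N$ count the $k$-tuples of distinct indices in the block whose covariates lie in one such cube, and whose coins succeed along the edges of $F$. Then

$$\mathbb EN\asymp n\,r_n^p\,d_n^{k-1}.$$

Disjoint tuples are independent. Two counted tuples that share $j\ge1$ indices lie in the same cube. They share at most $j-1$ edges, since their common edges form a forest. Such couples contribute $O(nr_n^pd_n^{2k-j-1})$ to $\mathbb EN^2$. Therefore

$$\mathbb P(N=0)\le\frac{\operatorname{Var}N}{(\mathbb EN)^2}=O\Big(\sum_{j=1}^k\frac1{n\,r_n^p\,d_n^{\,j-1}}\Big).$$

This tends to zero by (1), because $r_n\ge1/\log n$.

Now condition on the covariates and the coins. For $j\le L_n$, the statistic $\hat\tau_j$ averages $L_n$ independent variables bounded by $1$. Its conditional variance is thus at most $1/L_n$.

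A product of labels is bounded, and it is continuous outside the set of ties. That set is null under the product of the conditional laws at $\mathbf z$. By R and $r_n\to0$, the conditional means of these products converge to $\tau_{F_j}(C_{\mathbf z})$, uniformly over covariates in the window. Hence $\hat\tau_j\to\tau_{F_j}(C_{\mathbf z})$ in probability, for each $j$.

Set $\Delta(C):=\sum_{j\ge1}2^{-j}|\tau_{F_j}(C)-\tau_{F_j}(C_{\mathbf z})|$. By the definition of $\hat C_n$,

$$\Delta(\hat C_n)\le2\sum_{j\le L_n}2^{-j}|\hat\tau_j-\tau_{F_j}(C_{\mathbf z})|+2^{1-L_n}+\frac1n\longrightarrow0$$

in probability. The set of copulas is compact for the uniform norm, and $\Delta$ is continuous on it by the same argument about ties. By Theorem 2, $\Delta$ vanishes only on $\mathcal GC_{\mathbf z}$. It is therefore bounded away from zero outside any neighbourhood of this orbit, which proves (i).

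*Proof of (ii).* Along a subsequence, $d_n\le n^{-\eta}$ for some $\eta>0$. Fix an integer $k>1/\eta$. The expected number of trees on $k+1$ vertices in the graph of retained pairs is $O(nd_n^k)$. Along the subsequence, all components therefore have at most $k$ vertices with probability tending to one.

Let $q:=2^{k(k-1)/2}$. For $\theta$ in the unit sphere of $\mathbb R^{q+1}$, let $C_\theta$ be the copula with density

$$1+\frac1{2(q+1)}\sum_{j=1}^{q+1}\theta_j\cos(2\pi ju)\cos(2\pi jv).$$

These densities lie between $1/2$ and $3/2$. The copulas are distinct and $\mathcal G$-invariant, so they belong to distinct orbits.

The joint law of all the labels among $k$ observations is a vector in $\mathbb R^q$ that depends continuously on $\theta$. By the Borsuk–Ulam theorem, it takes the same value at some $\theta$ and at $-\theta$.

Let $\mathbf X$ be independent of $\mathbf Z$, with law $C_\theta$ or $C_{-\theta}$. Given the covariates and the coins, the labels of distinct components are independent. When all components have at most $k$ vertices, the labels thus have the same conditional law under both models. So the total variation distance between the two laws of the data tends to zero along the subsequence, and no estimator is consistent under both. ∎
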